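# On the Cost of Nested Address Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a virtual machine, the page tables have virtual addresses themselves. With $k$ stages of translation through trees of height $d$, one memory access makes $(d+1)^k-1$ table references, and about $d^k$ of them may go to distinct pages.

We show that this number of distinct pages depends on where the tables are stored, and we determine its optimum. We use the virtual address translation (VAT) model of Jurkiewicz and Mehlhorn, with fan-out $K$ and $2\le k\le K$ stages. There is a fixed placement of the tables, in trees of height $d+O(1)$, under which every access touches at most $(1+o(1))\,c_k\,d\log_2 d$ pages, however the data pages are permuted. Here $c_k$ is an explicit number between $\binom k2$ and $e\binom k2$. For randomly permuted data, no static placement does better on average, even in the leading constant. We extend both bounds to long sequences of random accesses with a cache, and we bound the cache faults of arbitrary programs.

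## 1. Introduction

A memory access begins with a walk in a translation tree. Jurkiewicz and Mehlhorn [10] showed that this walk is visible in the growth rate of measured running times. Their VAT model charges for every tree node that has to be brought into the cache. An access in a tree of height $d$ then costs at most $d+1$ cache faults.

Their model has one tree, but a virtual machine has two. The addresses that the guest system regards as physical are translated again by the host, and this includes the addresses of the guest's tables. Every step in the guest's tree therefore starts a walk in the host's tree. For $d=4$, the 4 table references become 24 [7]. If the host is itself a guest, the same happens once more. Jurkiewicz and Mehlhorn point to this problem and report that, on a virtual machine, permuting an array took longer than sorting it [10, Section 8.1]. They do not analyze it.

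*Must the costs of the stages multiply?*

They need not. Each system is free to choose the addresses of its own tables, and this freedom suffices. We define the model in Section 3. Throughout, the number $k$ of stages is at least two and at most the fan-out $K$, which is 512 on x86-64.

If all pages are scattered at random and $k$ is fixed, an access touches about $d^k$ pages. If the tables are placed optimally, it touches

$$(1\pm o(1))\;c_k\,d\log_2 d$$

pages, where $\binom k2\le c_k\le e\binom k2$ and $c_2=1$. Thus the second stage costs a factor of $\log_2 d$, and further stages do not change the growth rate in $d$ at all.

The upper bound is proved in Section 4. It holds for every access and for all permutations of the data pages between the stages. The walk is the ordinary one, the outer trees have height $d+O(1)$, and no table is ever copied or moved. The lower bound is proved in Section 5. It holds on average for randomly permuted data, even if the table addresses are chosen with knowledge of the permutations. If the data pages may be placed freely too, we obtain the optimum as well. It is $\Theta(kd\log d)$, again with an explicit leading constant.

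Section 6 turns from single accesses to programs. It gives the cost of random access with a cache, bounds the cost of any program by the *sum* of its costs in the separate stages times $O(k\log d)$ (with a larger cache), and treats cache-oblivious algorithms. Section 7 discusses large pages and the limits of the results.

**Related Work:** Jurkiewicz, Mehlhorn and Nicholson [11] continued the study of the one-stage model. We know of no earlier asymptotic analysis of the optimal placement of nested tables.

Computer architects have shortened nested walks by caching [7], flat host tables [1], segments [8], directly indexed tables [18], and by merging stages in software [6]. Closest in spirit to our work are PTEMagnet [14], which allocates guest data so that host table entries are shared, and HugeGPT [12], which keeps the guest's tables on large host pages.

Our construction starts from the van Emde Boas layout [15], cut at powers of two as in [5]. A search in this layout has translation cost $O(d\log d)$ [10, Section 7]. Related logarithmic cost measures are studied in [9, 13]. Since the guest's walk is a tree search, the order $d\log d$ for $k=2$ is to be expected from these papers. The difficulty begins with the third stage, which must also place the tables created by the second. We show that these can be absorbed into the *same* recursive layout.

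For one tree, summing the usual search lower bound over all block sizes gives about $d\ln d$. Our bound is larger by a factor of $\log_2 e$. Bender et al. [4] found the same factor for cache-oblivious searching, also by considering many block sizes at once. Our Lemma 5.1 is a counting relative of the known fact that a line embeds badly into hierarchical tree metrics, cf. [3].

## 2. The External Memory Machine and the VAT Machine

An external memory (EM) machine [2] has a cache that holds a fixed number of blocks. A block must be in the cache when it is referenced, and each insertion into the cache is a *fault*. Caches start empty. Inserting a block early never reduces the optimal number of faults, so we may do this freely in upper bounds.

**Lemma 2.1** (Sleator and Tarjan [16]). *On every reference sequence, LRU with a cache of size at least $2W$ incurs at most twice as many faults as an optimal strategy with a cache of size $W$.*

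Let $\Sigma=\{0,\dots,K-1\}$. A VAT machine [10] has $n=K^d$ data pages, named by the words of $\Sigma^d$. Its translation tree has a node for every word of length at most $d$. An access to page $x$ references the $d+1$ prefixes of $x$ in order. The cache holds $W$ nodes. Offsets within a page are not translated and play no role below.

Logarithms without a base are binary. Hidden constants are absolute unless stated otherwise. We abbreviate our error term by

$$\varepsilon(\ell)=\ell\log\log 4\ell .$$

## 3. Nested Translation

| Symbol | Meaning |
|---|---|
| $K$ | fan-out of all trees; $\rho=K/(K-1)$ |
| $k$ | number of stages, $2\le k\le K$ |
| $d$ | height of the first tree; there are $n=K^d$ data pages |
| $W$ | cache size in pages |
| $F_k(x)$ | set of pages referenced by an access to $x$ |

Stage 1 belongs to the innermost guest and stage $k$ to the real machine. Let $\Pi_0=\Sigma^d$ be the set of data pages. Stage $j$ has a height $d_j$ and an injective address map

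$$a_j:\Pi_{j-1}\to\Sigma^{d_j}.$$

We have $d_1=d$, and $a_1$ is the identity. The *tables* of stage $j$ are the pairs $(j,w)$, where $w$ is a proper prefix of some address $a_j(\pi)$. The *height* of this table is $d_j-|w|$. A table occupies one page, and $\Pi_j$ consists of $\Pi_{j-1}$ and the tables of stage $j$. The pages of $\Pi_k$ lie anywhere in physical memory. We call $(a_2,\dots,a_k)$ a *layout*. It does not change during an execution.

An access to $x$ is the call $\mathrm{read}_1(x)$. The procedure $\mathrm{read}_j(\pi)$ calls $\mathrm{read}_{j+1}$ on the $d_j$ tables along $a_j(\pi)$, from the root downwards, and then on $\pi$. The call $\mathrm{read}_{k+1}(\pi)$ references $\pi$ in the cache. As in the VAT model, we count faults.

The pages referenced by accesses to a set $X$ of data pages form its *footprint* $F_k(X)$, where $F_0(X)=X$ and

$$F_j(X)=F_{j-1}(X)\cup\{(j,w): w\text{ is a proper prefix of }a_j(\pi)\text{ for some }\pi\in F_{j-1}(X)\}.$$

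Starting from an empty cache, an access to $x$ costs at least $|F_k(x)|$ faults. It costs exactly this many if the footprint fits into the cache.

### 3.1 Scattered Pages

The costs do multiply if no attention is paid to the layout.

**Proposition 3.1.** *Fix $k$. For $j\ge2$, let $d_j\le 2d$ and let $a_j$ be a uniformly random injection. Then $\mathbb E|F_k(x)|\ge(1-o(1))d^k$ for every $x$, as $d\to\infty$.*

*Proof.* Condition on the first $j-1$ stages, and let $m=|F_{j-1}(x)|\le(2d+1)^k$. Two given pages share their first $r$ digits with probability at most $K^{-r}$. For $\log(md)\le r<d$, a given page therefore shares its prefix of length $r$ with none of the other $m-1$ pages with probability at least $1-1/d$. Stage $j$ thus adds at least $m(1-1/d)(d-O(k\log d))$ tables in expectation. ∎

### 3.2 The Optimal Footprint

An operating system wants to keep its freedom in assigning frames to data. We model its choices by a *data placement* $\sigma=(\sigma_1,\dots,\sigma_k)$, a sequence of permutations of $\Sigma^d$ in which $\sigma_1$ is the identity. A layout *respects* $\sigma$ if there are words $\zeta_j$ such that $a_j(x)=\zeta_j\,\sigma_j(x)$ for all data pages $x$ and all $j$. In other words, the data fill one region of each address space in a prescribed order, and only the tables are ours to place.

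Define

$$\gamma_1=0,\qquad \gamma_{j+1}=\rho\gamma_j+1,\qquad c_j=\gamma_1+\dots+\gamma_j .$$

Then $c_{j+1}=\rho c_j+j$. Since $\rho^{K-1}\le e$, we have $k-1\le\gamma_k\le e(k-1)$ and $\binom k2\le c_k\le e\binom k2$.

**Theorem 3.2.** *Let $2\le k\le K$.*

*(a) For every data placement $\sigma$, there is a layout that respects $\sigma$ and satisfies*
$$|F_k(x)|\le c_k\bigl(d\log d+O(\varepsilon(d))\bigr)\quad\text{for all }x.$$
*It has heights $d_j=d+O(1)$ and $O(k^2n/K)$ tables. The set of tables and their addresses do not depend on $\sigma$.*

*(b) Let $\sigma_2,\dots,\sigma_k$ be independent uniformly random permutations. Choose any layout that respects $\sigma$, with any heights and with knowledge of $\sigma$. Then choose $x$ uniformly at random. We have*
$$\mathbb E|F_k(x)|\ge c_k\bigl(d\log d-O(\varepsilon(d))\bigr).$$

*(c) Among all layouts, with no data placement prescribed, the least possible maximum footprint and the least possible average footprint of an access are both $\gamma_k(d\log d\pm O(\varepsilon(d)))$.*

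## 4. Placing the Tables

We attach every table to a node of one fixed tree and lay out that tree recursively. The new tables that this requires are attached to the same tree. The tree never becomes higher, and only the load on its nodes grows.

### 4.1 Families

The *skeleton* is the set of words over $\Sigma$ of length less than $d$. The word $v$ has height $d-|v|$, and the empty word is the *root*.

A *family* is a finite set whose members each have an *owner* in the skeleton. The members owned by $v$ form the *bundle* of $v$. Let $\beta_h$ be the largest size of a bundle of height $h$. The *weight* of the family is the function

$$B(\ell)=\beta_1+\dots+\beta_\ell\qquad(1\le\ell\le d).$$

It bounds the number of members owned by the lowest $\ell$ nodes of any path.

**Lemma 4.1.** *There are absolute constants $C_0$ and $C$ with the following property. Let $A\ge2$ and $D=d+\lceil\log A\rceil+C_0$. Consider a family with nonempty bundles and $B(\ell)\le AK\ell\log2\ell$ for all $\ell\le d$. We can give its members distinct codes in $\Sigma^D$, and give each proper prefix of a code an owner, such that:*

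1. *If $w$ is a proper prefix of the code of $\pi$, then the owner of $w$ is a prefix of the owner of $\pi$.*
2. *The family of proper prefixes has weight at most $B(\ell)/(K-1)+G(\ell)$, where*
$$G(\ell)=\ell\log\ell+C\bigl(\varepsilon(\ell)+\ell\log A\bigr).$$

The old weight enters (2) only with the coefficient $1/(K-1)$. The term $\ell\log\ell$ is added to it and does not multiply it.

*Proof.* We proceed in four steps.

**Intervals.** Divide the heights $1,\dots,d$ into *bands* $J_0=[1,2]$ and $J_i=[2^{2^{i-1}}+1,\,2^{2^i}]$ for $i\ge1$, cut off at $d$. Only $O(\log\log4\ell)$ bands meet $[1,\ell]$. If $h\in J_i$, then $i\le\log2h$ and $\max J_i\le2h^2$.

Split each band recursively into singletons. For $I=[p,q]$ with $p<q$, let $\mu$ be the unique number in $[p,q-1]$ divisible by the highest power of two, say $2^r$. Split $I$ into $I^-=[p,\mu]$ and $I^+=[\mu+1,q]$, and call $r$ the *rank* of $I$. Singletons have rank $-1$.

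We have $q-\mu\le2^r$, since $\mu+2^r$ is divisible by $2^{r+1}$. Both parts have smaller rank than $I$. Hence distinct intervals of equal rank are disjoint.

**Codes.** For an interval $I=[p,q]$ and a word $v$ of height $q$, the *piece* $(v,I)$ consists of the members whose owners have the prefix $v$ and a height in $I$. We give them distinct *local codes* of a common length $L(I)$.

For $I=\{h\}$, number the bundle from zero and write the numbers with $L(I)=\lambda_h=\lceil\log_K\beta_h\rceil$ digits. Otherwise put

$$L(I)=1+\max\{L(I^+),\ q-\mu+L(I^-)\},\qquad z=L(I)-1-(q-\mu)-L(I^-).$$

The piece $(v,I)$ is the disjoint union of $(v,I^+)$ and the pieces $(vy,I^-)$ for $y\in\Sigma^{q-\mu}$. Prepend $0^{L(I)-L(I^+)}$ to the local codes of $(v,I^+)$, and prepend $1\,0^z\,y$ to those of $(vy,I^-)$. By induction,

$$|I|-1\le L(I)\le r+1+\max_{h\in I}\,(q-h+\lambda_h).\tag{1}$$

The full code of a member of $(v,J_i)$ is $1^i0^{t_i}v$ followed by its local code, where $t_i\ge1$ is chosen to make the length $D$. We must check that this is possible. By (1), the length for $t_i=1$ is at most

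$$d+\max_{h\in J_i}\,(i+r+2+\lambda_h-h),$$

where $r$ is the rank of $J_i$. Here $i\le\log2h$, $r\le\log(2h^2)$, and $\lambda_h\le2+\log A+\log(h\log2h)$. The length is thus at most $d+\log A+O(1)$, which determines the integer $C_0$.

**Owners.** The *stem* of a piece is the part of the full codes that precedes its local codes. A code begins with this stem if and only if its member belongs to the piece. Let $w$ be a proper prefix of a code.

Suppose first that no stem is a prefix of $w$. If $w=1^i0^{t_i}u$ for some band $J_i$ and some word $u$, the owner of $w$ is $u$. Otherwise it is the root.

Now suppose that some stem is a prefix of $w$. Take the longest such stem. Let $(v,I)$ be its piece and $w'$ the rest of $w$. If $I$ is not a singleton and $w'=1\,0^z\,y$ with $|y|<q-\mu$, the owner of $w$ is $vy$. Otherwise it is $v$.

In each case, the owner of $w$ is a prefix of the owner of every member whose code begins with $w$. This proves the first claim.

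**Counting.** We bound the contributions to the weight at $\ell$.

Words that contain no stem as a prefix contribute $O(\varepsilon(\ell)+\ell\log A)$. Indeed, a node other than the root owns one of them for each band below it. The root, which matters only for $\ell=d$, owns at most $D$ for each band.

The singleton $\{h\}$ gives a node of height $h$ at most

$$\sum_{t=1}^{\lambda_h}\lceil\beta_h/K^t\rceil\le\frac{\beta_h}{K-1}+\lambda_h\tag{2}$$

prefixes.

An interval $I=[p,q]$ of rank $r\ge0$ gives one prefix to each node with a height in $I^+$. A node of height $q$ receives in addition the words $w'=0^t$ for $0\le t<L(I)-L(I^+)$ and $w'=1\,0^t$ for $0\le t<z$. Put $\lambda(I)=\max_{h\in I}\lambda_h$. By (1), the contribution of $I$, summed over all heights, is at most

$$2L(I)-L(I^+)-L(I^-)-1\le|I|+2r+2\lambda(I)+1.\tag{3}$$

Intervals with $\mu\ge\ell$ contribute nothing at heights up to $\ell$. An interval with $\mu<\ell<q$ contributes $\ell-\mu\le2^r<\ell$. There is at most one of these per rank, so together they contribute at most $2\ell$.

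It remains to sum (2) and (3) over the intervals contained in $[1,\ell]$. At most $\lceil\log\ell\rceil$ nonnegative ranks occur, so the terms $|I|$ sum to at most $\ell\lceil\log\ell\rceil$.

There are at most $\ell/2^r$ such intervals of rank $r\ge0$. Put $T=2^rB(\ell)/\ell\ge1$ and $\beta(I)=\sum_{h\in I}\beta_h$. Then

$$\lambda(I)\le1+\log_K\beta(I)\le1+\log_KT+\beta(I)/T .$$

The intervals of rank $r$ are disjoint, so their values $\lambda(I)$ sum to at most

$$\frac{\ell}{2^r}\,(2+\log_KT)\le\frac{\ell}{2^r}\,(3+r+\log A+\log\log2\ell).$$

The same calculation with $r=0$ bounds $\lambda_1+\dots+\lambda_\ell$. Summing over $r$, we find that the terms $\lambda_h$ in (2) and $2r+2\lambda(I)+1$ in (3) total $O(\varepsilon(\ell)+\ell\log A)$. This proves the second claim. ∎

### 4.2 The Layout

We may assume $C\ge C_0+4$. Fix an absolute constant $A\ge2$ with $A\ge2e(1+C+C\log A)$. Since $\varepsilon(\ell)\le\ell\log2\ell$, we have

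$$2eK\,G(\ell)\le AK\ell\log2\ell.\tag{4}$$

Now $D=d+O(1)$. For $j\ge2$, put $d_j=D+1$ and $\zeta_j=0^{D+1-d}$. The word $\zeta_1$ is empty. A data page $x$ gets the address $\zeta_j\sigma_j(x)$.

**Lemma 4.2.** *The tables can be given addresses that do not depend on $\sigma$, and can be divided into $k$ families with weights $B_1,\dots,B_k$, such that:*

1. *Every table of family $i$ in $F_k(x)$ is owned by a prefix of $\sigma_i(x)$.*
2. *For all $\ell\le d$, we have $B_i(\ell)=O(k\ell\log2\ell)$ and $\sum_iB_i(\ell)\le c_k(\ell\log\ell+O(\varepsilon(\ell)))$.*

*Proof.* Stage $i$ founds family $i$. Its first members are the tables of stage $i$ that lie above data pages. The table $(i,\zeta_iv)$ is owned by $v$, and the tables named by proper prefixes of $\zeta_i$ are owned by the root. Write $B_{i,j}$ for the weight of family $i$ after stage $j$. Then

$$B_{i,i}(\ell)\le\ell+D+1-d\le C\ell\log A\le G(\ell).$$

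Suppose that $j<k$ stages have been built. Apply Lemma 4.1 to each family $i\le j$. The address of a member at stage $j+1$ is the digit $i$ followed by its code. Since $1\le i\le K-1$ and data addresses begin with 0, all addresses are distinct. For every proper prefix $w$ of a code, the table $(j+1,iw)$ joins family $i$, with the owner of $w$. Hence $B_{i,j+1}\le\rho B_{i,j}+G$, and by induction

$$B_{i,j}(\ell)\le\gamma_{j-i+1}\,G(\ell)+eC\ell\log A\le eK\,G(\ell).$$

By (4), the hypothesis of Lemma 4.1 holds at every step. Since $\sum_{i\le k}\gamma_{k-i+1}=c_k$, the second claim follows. The *set* of data addresses does not depend on $\sigma$, and so neither do the tables and their addresses.

We prove the first claim by induction on the stage. Consider a table of stage $j+1$ in $F_{j+1}(x)$. If it lies above $x$, it belongs to family $j+1$ and is owned by a prefix of $\sigma_{j+1}(x)$. This case includes the root table of the stage. Otherwise it is $(j+1,iw)$, where $w$ is a proper prefix of the code of some $\pi\in F_j(x)$ in family $i$. Its owner is a prefix of the owner of $\pi$, and hence of $\sigma_i(x)$. ∎

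*Proof of Theorem 3.2(a).* By Lemma 4.2, $|F_k(x)|\le1+\sum_iB_i(d)$. The total number of tables is at most $\sum_{h\ge1}K^{d-h}\,O(k^2h\log2h)=O(k^2n/K)$. ∎

### 4.3 Unpermuted Data

**Lemma 4.3.** *Let all $\sigma_j$ be the identity. There is a layout that respects $\sigma$ and whose tables form a single family of weight at most $\gamma_k(\ell\log\ell+O(\varepsilon(\ell)))$. Every table in $F_k(x)$ is owned by a prefix of $x$.*

*Proof.* Follow the previous proof, but merge each new family into family 1 as soon as it is founded. All owners in $F_k(x)$ are then prefixes of $x$. The weight $B^{(j)}$ after stage $j$ satisfies

$$B^{(j+1)}(\ell)\le\rho B^{(j)}(\ell)+G(\ell)+C\ell\log A .$$

Thus $B^{(j)}(\ell)\le\gamma_j(G(\ell)+C\ell\log A)+eC\ell\log A\le2eK\,G(\ell)$, and (4) again justifies each use of Lemma 4.1. ∎

This proves the upper bound in Theorem 3.2(c).

## 5. Lower Bounds

Consider two tables on a random translation path, $r$ levels apart. Given the upper one, there are $K^r$ candidates for the lower one. Most candidates must be at distance about $r$ or more from it in the next tree. We first show that such distances force many nodes in that tree.

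### 5.1 Storing a Line in a Tree

Consider a rooted tree whose leaves all have the same depth. Heights are counted from the leaves. The *distance* of two leaves is the height of their lowest common ancestor.

**Lemma 5.1.** *Let $0<\alpha\le1$ and $\eta\ge0$, and let $0\le s<g$ be integers, with $g$ at most the height of the tree. Assign the elements of a finite set $H$ of integers to distinct leaves, such that any two elements $h,h'$ have distance at least $\alpha|h-h'|-\eta$. Then the number of ancestors of these leaves with heights in $(s,g]$ is at least*

$$\alpha|H|\left(\log\frac{g-s}{s+\eta+2}-2\right).$$

*Proof.* Mark these leaves and their ancestors. Put $b=s+\eta+2$ and

$$\psi(y)=\int_0^y\max\{0,\log(t/b)\}\,dt .$$

The function $\psi$ is convex and vanishes on $[0,b]$. It satisfies $\psi(y)\ge y\log(y/b)-2y$. Moreover, $2\psi(y/2)$ is the same integral with $2b$ in place of $b$. The two integrands agree on $[0,b]$ and differ by at most one elsewhere. For $y=y_1+y_2$, we obtain

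$$\psi(y)-\psi(y_1)-\psi(y_2)\le\psi(y)-2\psi(y/2)\le\max\{0,y-b\}.\tag{5}$$

For a marked node $u$, let $y(u)$ be $\alpha$ times the number of elements of $H$ below it. The largest and smallest of these elements differ by at least $y(u)/\alpha-1$. So if $u$ has height $t$, then

$$t-s-1\ge y(u)-b.\tag{6}$$

We claim that, for $t\ge s$, the subtree of $u$ contains at least $t-s+\psi(y(u))$ marked nodes of height greater than $s$. For $t=s$, (6) gives $\psi(y(u))=0$. For $t>s$, let $u_1,\dots,u_r$ be the marked children of $u$. By induction, the number is at least

$$1+r(t-s-1)+\sum_i\psi(y(u_i))=(t-s)+(r-1)(t-s-1)+\sum_i\psi(y(u_i)).$$

By (6), $t-s-1\ge\max\{0,y(u)-b\}$. Applying (5) $r-1$ times proves the claim.

Now let $u$ be a marked node of height $g$, and put $y=y(u)$. Since $g-s\ge y\log((g-s)/y)$, its subtree contributes at least $y(\log((g-s)/b)-2)$ nodes. The values $y(u)$ at height $g$ sum to $\alpha|H|$. ∎

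### 5.2 The Cost of One Stage

We treat two settings together. The *random setting* is that of Theorem 3.2(b). In the *free setting*, the layout is arbitrary and fixed.

Let $1\le\ell\le d$ and $1\le m\le K^{d-\ell}$. After the layout has been chosen, draw $x_1,\dots,x_m$ independently and uniformly from the data pages, and let $X$ be the set of pages drawn. The case $m>1$ will be needed for caches.

**Lemma 5.2.** *Let $1\le j<k$, and let $s$ be an integer with $1\le s\le\ell$. Put $J=j$ in the random setting and $J=1$ in the free setting. The expected number of tables of stage $j+1$ in $F_{j+1}(X)$ with height greater than $s$ is at least*

$$mJ\bigl(\ell\log(\ell/s)-O(\varepsilon(\ell))\bigr).$$

*Proof.* We may assume that $\ell$ exceeds a suitable absolute constant. Put

$$\delta=1/\log\ell,\qquad\alpha=1-\delta,\qquad\eta=1+2\log\log\ell,\qquad g=\lceil\delta\ell\rceil .$$

We may also assume $s\le g/2$, because otherwise $\log(\ell/s)=O(\log\log\ell)$. Let $R$ be the set of integers in $(2g,\ell-2g]$.

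Measure the distance of two pages of $\Pi_j$ in the tree of stage $j+1$. This tree has height at least $d\ge g$. At most $K^r$ pages lie within distance $r$ of a given page.

For $t\le m$, $i\le J$ and $h\in R$, let $u(t,i,h)$ be the table of stage $i$ and height $h$ above $x_t$. It belongs to $F_j(X)$, and it corresponds to the first $d-h$ digits of $\sigma_i(x_t)$. Call the triple $(t,i,h)$ *bad* if $u(t,i,h)$ is

1. at distance less than $\alpha(h'-h)-\eta$ from some $u(t,i,h')$ with $h'>h$, or
2. within distance $g$ of some $u(t,i',h')$ with $i'\ne i$, or
3. within distance $g$ of some $u(t',i',h')$ with $t'\ne t$.

We show that each event has probability at most $\delta$.

*Event 1.* Fix the layout. Given $u(t,i,h+r)$, the table $u(t,i,h)$ is uniform among $K^r$ tables. The probability is at most

$$\sum_{r\ge1}K^{\alpha r-\eta-r}\le\frac{2^{-\eta}}{2^\delta-1}\le\frac{\delta^2/2}{\delta\ln2}\le\delta .$$

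*Event 2.* This event occurs only in the random setting. Fix $i'$ and $h'$, and condition on $\sigma$, the layout, and $u=u(t,i,h)$. Let $p(u')$ be the conditional probability that $u(t,i',h')=u'$, and put $\chi=\sum_{u'}p(u')^2$. By the Cauchy–Schwarz inequality, the two tables are within distance $g$ with conditional probability at most $(K^g\chi)^{1/2}$.

The number $\chi$ does not depend on the table addresses. It is the probability that two independent uniform data pages below $u$ have images under $\sigma_{i'}$ with the same first $d-h'$ digits. The two pages coincide with probability $K^{-h}$. If they are distinct, their images agree in these digits with probability at most $K^{h'-d}$ over the choice of $\sigma$, because $\sigma_{i'}\sigma_i^{-1}$ is a uniformly random permutation. Hence $\mathbb E\chi\le2K^{-2g}$. By Jensen's inequality and a union bound over $i'$ and $h'$, the probability of the event is at most

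$$k\ell\,(2K^{-g})^{1/2}\le\sqrt2\,\ell\,K^{1-g/2}\le\delta .$$

*Event 3.* Fix the layout and all $x_{t'}$ with $t'\ne t$. At most $mk\ell K^g$ pages are within distance $g$ of a table $u(t',i',h')$. The table $u(t,i,h)$ is uniform among $K^{d-h}\ge mK^{2g}$ tables. The probability is at most $\ell K^{1-g}\le\delta$.

Let $H_{t,i}$ be the set of $h\in R$ for which $(t,i,h)$ is not bad. Its expected size is at least $(1-3\delta)(\ell-4g)$. Since Event 1 is excluded, Lemma 5.1 applies to the assignment $h\mapsto u(t,i,h)$ on $H_{t,i}$. Since Events 2 and 3 are excluded, different pairs $(t,i)$ share no ancestor of height at most $g$. Their counts therefore add up.

Put $\Lambda=\log((g-s)/(s+\eta+2))-2$. Then $\log(\ell/s)-O(\log\log\ell)\le\Lambda\le\log\ell$. If $\Lambda\le0$, there is nothing to prove. Otherwise the expected number of tables is at least

$$mJ\,\alpha(1-3\delta)(\ell-4g)\,\Lambda\ge mJ\,(1-O(1/\log\ell))\,\ell\,\Lambda,$$

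which gives the claim. ∎

### 5.3 The Cost of All Stages

**Theorem 5.3.** *Let $1\le\ell\le d$, and let $X$ be the set of pages obtained by $m\le K^{d-\ell}$ independent uniform draws. In the random setting,*

$$\mathbb E|F_k(X)|\ge m\,c_k\bigl(\ell\log\ell-O(\varepsilon(\ell))\bigr).$$

*In the free setting, the same holds with $\gamma_k$ in place of $c_k$.*

*Proof.* We may assume that $\ell$ is large. Put $s=\lceil\log\log\ell\rceil$ and $f_j=\mathbb E|F_j(X)|$. By Lemma 5.2, stage $j+1$ contributes at least $mJ\Phi$ tables of height greater than $s$ in expectation, where $\Phi=\ell\log\ell-O(\varepsilon(\ell))>0$.

A table of height $h$ covers at most $K^h$ pages. For each $h$ with $1\le h\le s$, the stage thus contributes at least $|F_j(X)|/K^h$ further tables. Therefore

$$f_{j+1}\ge(1+K^{-1}+\dots+K^{-s})f_j+mJ\Phi=\rho\,(1-K^{-s-1})\,f_j+mJ\Phi .$$

Compare this with $c_{j+1}=\rho c_j+j$ for $J=j$, and with $\gamma_{j+1}=\rho\gamma_j+1$ for $J=1$. Over all stages we lose at most the factor

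$$(1-K^{-s-1})^k\ge1-K^{-s}\ge1-1/\log\ell,$$

which the error term absorbs. ∎

The case $m=1$, $\ell=d$ gives Theorem 3.2(b) and the lower bound in (c). The proof of Theorem 3.2 is complete.

## 6. Analysis of Algorithms

### 6.1 Random Access

With one stage and a cache of size $W$, a random access costs about $d-\log_KW$ faults [10]. The next theorem is the nested counterpart.

**Theorem 6.1.** *Let $W\le n/K$ and $\ell=d-\lceil\log_KW\rceil$, and let $N$ be a multiple of $W$.*

*(a) In the random setting, $N$ independent uniform accesses cause at least $Nc_k(\ell\log\ell-O(\varepsilon(\ell)))$ faults in expectation. This holds for every replacement strategy, even a clairvoyant one.*

*(b) Let $W\ge C_1k^2d\log2d$, where $C_1$ is a suitable absolute constant. With the layout of Lemma 4.2 and any data placement, an online strategy serves any $N$ accesses with at most $Nc_k(\ell\log\ell+O(\varepsilon(\ell)))$ faults.*

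*Proof.* (a) Divide the accesses into groups of $W$. A group with page set $X$ causes at least $|F_k(X)|-W$ faults. Apply Theorem 5.3 with $m=W$.

(b) Put $\ell'=\min\{d,\ \ell+2\lceil\log\ell\rceil+C_2\}$. Keep all bundles of height greater than $\ell'$ in the cache permanently. If there are any, their total size is at most

$$\sum_{h>\ell'}K^{d-h}\,O(k^2h\log2h)=O(K^{d-\ell'+1}\,\ell'\log2\ell').$$

Since $W>K^{d-\ell-1}$, this is at most $W/2$ for a large enough absolute constant $C_2$. The other half of the cache can hold one footprint. By Lemma 4.2, each access loads at most

$$1+\sum_iB_i(\ell')\le c_k\bigl(\ell\log\ell+O(\varepsilon(\ell))\bigr)$$

pages. Loading the permanent part costs at most $W/2\le N/2$ faults. ∎

### 6.2 Arbitrary Programs

Fix a data placement and an access sequence $x_1,x_2,\dots$. Stage $j$ sees the data addresses $\sigma_j(x_1),\sigma_j(x_2),\dots$. Let $V_j$ be the optimal number of faults for this sequence on a one-stage VAT machine with a cache of size $W>d$. A nested machine with a cache of size $W$ incurs at least $\max_jV_j$ faults, since its references contain those of each one-stage machine as a subsequence.

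**Theorem 6.2.** *With the layout of Lemma 4.2 and a cache of suitable size $O(k^2W\log2d)$, LRU incurs at most*

$$O(k\log2d)\cdot(V_1+\dots+V_k)$$

*faults, for every data placement and every access sequence.*

*Proof.* We use the usual phase argument from paging [16, 17], separately for each $j$. A phase ends as soon as its one-stage translation paths contain at least $2W$ distinct nodes. It then contains at most $3W$ distinct nodes and costs the one-stage machine at least $W$ faults. An incomplete last phase contains at most $V_j$ distinct nodes. The numbers of distinct nodes of all phases therefore sum to at most $4V_j$.

Give family $j$ its own part of the cache, and empty this part at the start of each of its phases. Before an access to $x$, load the bundles of those proper prefixes of $\sigma_j(x)$ that are new in the phase. They are the prefixes of heights $1,\dots,\ell$ for some $\ell$. By Lemma 4.2, we load $O(k\log2d)$ tables per new node. Data pages are kept in the part of family 1.

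Each part needs $O(kW\log2d)$ pages, and part $j$ incurs $O(k\log2d)V_j$ faults. By Lemma 4.2, the whole footprint is present during each access. Lemma 2.1 transfers the bound to LRU. ∎

Both factors are of optimal order if caches have size at most $n^\theta$ for a fixed $\theta<1$ and $d$ is large. The constants below depend on $\theta$. Consider any rule that selects a layout respecting each $\sigma$.

For the fault factor, take $N$ random accesses in the random setting. Then $V_1+\dots+V_k\le kN(d+1)$, while Theorem 6.1(a) gives $\Omega(Nk^2d\log d)$ faults.

For the cache factor, cycle through $\lfloor W/(d+1)\rfloor$ pages. Every $V_j$ is at most $W$, however long the program runs. By Theorem 5.3, some choice of $\sigma$ and of the pages has a footprint of size $\Omega(k^2W\log d)$. A smaller cache faults in every round.

### 6.3 Cache-Oblivious Algorithms

Jurkiewicz and Mehlhorn bound the VAT cost of an algorithm by its EM costs for all block sizes [10, Section 7]. Their argument combines with Lemma 4.3. Fix an integer $a\ge1$. Let $Q_h$ be the number of faults of a program on an EM machine whose cache holds $a$ aligned blocks of $K^h$ pages each.

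**Theorem 6.3.** *Let the data be unpermuted, and use the layout of Lemma 4.3. A cache of size $O(akd\log2d)$ suffices to run the program with at most*

$$Q_0+\sum_{h=1}^d\beta_hQ_h$$

*faults, where $\beta_1+\dots+\beta_\ell=O(k\ell\log2\ell)$ for every $\ell$.*

*Proof.* Aligned blocks of $K^h$ pages correspond to skeleton nodes of height $h$. Simulate all $d+1$ EM machines. Keep the data pages held by the machine for $h=0$, and the bundles of the blocks held by the others. By Lemma 4.3, these include the footprint of the current access. ∎

Suppose that the EM cost falls with the block size, say $Q_h=O(1+Q_0/K^h)$, as it does for a scan. Then the number of faults is at most

$$\bigl(1+O(k/K)\bigr)\,Q_0+O(kd\log2d).$$

For such programs on unpermuted data, the factor $\log d$ appears only in the additive term.

## 7. Discussion

### 7.1 Entries Instead of Pages

The VAT model caches whole tables and does not charge for hits. The procedure $\mathrm{read}$ still makes $\prod_j(d_j+1)$ references. Our layout ensures that they go to few distinct pages. One may prefer to count distinct table *entries*, which is the number of memory reads of a walker that remembers what it has read.

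The entries read at stage $j$ are the edges of a tree with node set $F_j(x)$. Their total number is therefore $\sum_{j\le k}(|F_j(x)|-1)$. The first $j$ stages of our layout are our layout for $j$ stages, and the lower bound applies to each $j$. In the sense of Theorem 3.2(a) and (b), the optimal number of entries is thus

$$(c_2+\dots+c_k)\bigl(d\log d\pm O(\varepsilon(d))\bigr),$$

which is of order $k^3d\log d$.

### 7.2 Large Pages in the Host

Let $k=2$, and suppose that the host maps aligned groups of $K^s$ pages as single large pages, where $1\le s\le d$. This removes its tables of height at most $s$. By Lemma 5.2, a random access still touches at least $d\log(d/s)-O(\varepsilon(d))$ host tables in expectation, for every layout. Removing $d^{o(1)}$ levels from the host's tree therefore leaves even the leading constant unchanged.

### 7.3 More Than $K$ Stages

Some restriction on $k$ is needed for a polynomial bound. The $|F_j(x)|-1$ entries read at stage $j$ lie in $|F_j(x)|-|F_{j-1}(x)|$ tables of $K$ entries each. It follows that $|F_j(x)|-1\ge\rho\,(|F_{j-1}(x)|-1)$. Hence $|F_k(x)|>\rho^{k-1}d$ for every layout and every $k$. This growth is exponential in $k/K$ and amounts to a factor of at most $e$ in our range.

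### 7.4 Real Trees Are Low

Current trees have four or five levels. Our results are asymptotic in $d$, and at these heights the lower-order terms and the additional levels of our outer trees matter. We have run no experiments and claim no speedup on present hardware.

## 8. Conclusions

For $2\le k\le K$ stages, we have determined the optimal footprint of a nested access up to lower-order terms. It is of order $k^2d\log d$ for randomly permuted data and of order $kd\log d$ if the data may be placed freely. The upper bounds need only a fixed rule for the addresses of the tables.

Our layout reserves these addresses in advance, in an address space that is $K^{O(1)}$ times the size of the data region. We do not know whether the same bounds can be reached when a sparse address space grows online and the tables must occupy a range proportional to the memory in use, without ever being moved.
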